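# Compressed Taylor recursions attain the optimal convergence exponent for affine parametric diffusion equations with generic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scalar diffusion equation with a uniformly elliptic coefficient that depends affinely on countably many parameters in $[-1,1]$. To each such family we attach an exponent $s^*$, defined from the coefficient alone. When $s^*>0$, we give a deterministic algorithm that builds a linear space approximating all solutions to accuracy $\varepsilon$ in $H_0^1$. For every $s<s^*$ it solves $O(\varepsilon^{-1/s})$ boundary value problems, all with the same operator. It needs a bound on the tails of the coefficient expansion, but no training set and no knowledge of $s^*$. With linear finite elements, the remaining work is polynomial in $\log(1/\varepsilon)$ and in the numbers of elements, solves and retained parameters. For a right hand side that is generic in the sense of Baire, neither linear spaces nor arbitrary finite encodings achieve an exponent above $s^*$. If the sup norms of the expansion functions are $\ell^p$ summable with $p\le1$, then $s^*\ge 1/p-1/2$, half an order above the benchmark for sparse Taylor approximation. We also give an explicit necessary and sufficient condition for $s^*>0$.

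## 1 Introduction

In uncertainty quantification and in design, an equation $\mathcal D(u,y)=0$ must be solved for all values of a parameter vector $y$ of large or infinite dimension. The usual strategy is to solve $N$ boundary value problems in advance and to approximate every $u(y)$ in the span of the results. One would like to know how large $N$ must be for a given uniform accuracy, and how to find the $N$ problems.

We address both questions for the model

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad a(x,y)=\bar a(x)+\sum_{j\ge1}y_j\psi_j(x).\tag{1.1}$$

Here $D\subset\mathbb R^d$ is a bounded domain, $\bar a,\psi_j\in L^\infty(D)$, $y\in U:=[-1,1]^{\mathbb N}$, and $f\in V^*$ with $V:=H_0^1(D)$. Throughout, we make the uniform ellipticity assumption $\mathbf{UEA}(r,R)$: $r\le a(x,y)\le R$ for some $0<r<R$. With $\bar\psi_j:=\psi_j/\bar a$, it implies

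$$\sum_{j\ge1}|\bar\psi_j|\le\gamma:=1-\frac rR\quad\text{a.e. in }D.\tag{1.2}$$

We set $b:=(1-\gamma)^{-1}$, $\bar\psi(y):=\sum_jy_j\bar\psi_j$ and $u_0:=u(0)$, and we equip $V$ with the norm $\|v\|^2:=\int_D\bar a|\nabla v|^2$. A *nominal problem* is a Dirichlet problem for the operator $-\operatorname{div}(\bar a\nabla\,\cdot)$.

For a bounded set $\mathcal S$ in a normed space, the Kolmogorov width $d_n(\mathcal S)$ is the infimum of $\sup_{v\in\mathcal S}\operatorname{dist}(v,Y)$ over subspaces with $\dim Y\le n$. The entropy number $e_n(\mathcal S)$ is the infimum of the radii for which $2^n$ balls cover $\mathcal S$. The *exponent* of a bounded sequence $(a_n)$ is the supremum of the $s\ge0$ with $a_n=O(n^{-s})$. By Carl's inequality [7], the exponent of $(e_n)$ is at least that of $(d_n)$. The set of interest is the solution manifold $\mathcal M_f:=\{u(y):y\in U\}$.

Cohen, DeVore and Schwab [12] proved that if $(\|\psi_j\|_{L^\infty})\in\ell^p$ with $p<1$, then $N$ well chosen terms of the Taylor series of $u$ give the uniform error $O(N^{-(1/p-1)})$. Chkifa, Cohen, DeVore and Schwab [8], whose work is our starting point, found such terms adaptively by a recursion that costs one nominal problem per coefficient. Bachmayr, Cohen and Migliorati [3] took the supports of the $\psi_j$ into account through a weighted ellipticity condition. These methods are constructive, but they need not attain the rate of $d_n(\mathcal M_f)$; see [1].

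Greedy reduced bases do attain that rate [6], but each step maximizes an error over all of $U$. Cohen, Dahmen, DeVore and Nichols [9] replaced this search by random training sets of polynomial size. They assume that polynomial approximation converges with a rate $\sigma>2$. When $d_n(\mathcal M_f)=O(n^{-s})$, they obtain with high probability a space of dimension $O(\varepsilon^{-\frac1s(1+\frac3{\sigma-2})})$.

As for the widths themselves, Cohen and DeVore [10] bounded them by the $L^\infty$ widths of the coefficient set, with a loss of one in the exponent. Li and Zhang [15] recently removed this loss. We shall see that the $L^\infty$ widths do not in general give the correct exponent for (1.1).

We use a different benchmark. Let $K:=\{\bar\psi(y):y\in U\}$ and

$$\delta_n:=\sup_\mu d_n(K)_{L^2(\mu)},\qquad s^*:=\text{the exponent of }(\delta_n),\tag{1.3}$$

where $\mu$ ranges over the absolutely continuous probability measures on $D$. No differential equation enters this definition. Our main result is that a single algorithm attains this exponent for every family $(\psi_j)$.

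**Theorem 1.1** *Assume $\mathbf{UEA}(r,R)$ and $s^*>0$. Then there are positive nonincreasing sequences $\eta_J\to0$ with*

$$\Big\|\sum_{j>J}|\bar\psi_j|\Big\|_{L^\infty}\le\eta_J.\tag{1.4}$$

*Given one of them and $0<\varepsilon<1/2$, the deterministic algorithm of §5 solves $N(\varepsilon)$ nominal problems whose solutions span a space $V_\varepsilon$ with*

$$\sup_{y\in U}\operatorname{dist}(u(y),V_\varepsilon)\le\varepsilon\|u_0\|.\tag{1.5}$$

*For every $0<s<s^*$,*

$$N(\varepsilon)\le C\varepsilon^{-1/s},\tag{1.6}$$

*where $C$ depends only on $s$, $\gamma$, $(\delta_n)$ and $(\eta_J)$. The algorithm does not use $s^*$ or $(\delta_n)$.*

For generic data the exponent cannot be improved, even by nonlinear encodings.

**Theorem 1.2** *Assume $\mathbf{UEA}(r,R)$. For every $f\in V^*$, the exponents of $d_n(\mathcal M_f)$ and $e_n(\mathcal M_f)$ are at least $s^*$. For all $f$ outside a meagre subset of $V^*$, both equal $s^*$.*

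The statement on entropy also limits nonlinear reduced models with Lipschitz encoders and decoders, since these obey a Carl inequality [11].

The next result says exactly when algebraic convergence is possible for all right hand sides. Define

$$\Gamma_n:=\operatorname*{ess\,sup}_{(x_1,\dots,x_n)\in D^n}\ \sum_{j\ge1}\max_{i\le n}|\bar\psi_j(x_i)|.$$

Ellipticity alone gives $\Gamma_n\le\gamma n$.

**Theorem 1.3** *Assume $\mathbf{UEA}(r,R)$ and let $0<s<1/2$. Then $\delta_n=O(n^{-s})$ if and only if $\Gamma_n=O(n^{1-s})$. In particular, $s^*>0$ if and only if $\Gamma_n=O(n^\alpha)$ for some $\alpha<1$.*

The following table, justified in §8, compares uniform convergence rates.

| Hypothesis, in addition to UEA | Taylor rate in [12, 8, 3] | Rate from Theorem 1.1 |
|---|---|---|
| $(\Vert\psi_j\Vert_{L^\infty})\in\ell^p$, $p\le1$ | $1/p-1$ | any $s<1/p-1/2$ |
| $\Vert\sum_j\omega_j\lvert\bar\psi_j\rvert\Vert_{L^\infty}<1$, $\omega_j>1$, $(\omega_j^{-1})\in\ell^q$ | $1/q-1/2$, if $q<2$ | any $s<1/q$ |

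In both rows, the mere existence of spaces with the better rate can be derived from earlier work. In the first row one can compress a long list of precomputed Taylor coefficients, and in the second one can apply [15]. The point of Theorem 1.1 is that the spaces are found with the corresponding number of solves, without a search over $U$, and at the exact exponent of each family.

The results have limits. We lose an arbitrarily small amount in the exponent, and the constant in (1.6) may be large. The work besides the solves is polynomial rather than linear. For special $f$, the widths may decay faster than $s^*$ predicts, and we do not claim that the algorithm then matches them. No numerical experiments are reported.

The algorithm keeps the recursion of [8] in a few leading variables. In the other variables it compresses all possible right hand sides before solving, using the energy density of the functions already computed as the measure $\mu$. Low-rank compression of Neumann series and iterations appears in [1, 2], and Gramian-based reduction with uniform error bounds appears in control theory [5]. Dyadic expansions of the coefficient set are used in [10, 15]. Other borrowed ideas are credited where they occur.

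We begin in §2 with estimates for zonotopes, from which the compression procedure is built in §3. The Taylor recursion is set up in §4, and the algorithm is stated and analyzed in §5. Finite elements and the operation count are treated in §6, lower bounds in §7, and examples in §8.

## 2 Zonotopes

Finitely many vectors $\xi_j$ in a real Hilbert space generate the *zonotope* $Z:=\{\sum_jz_j\xi_j:|z_j|\le1\}$. Let $U_J$ be the set of $y\in U$ with $y_j=0$ for $j>J$. Then $K_J:=\bar\psi(U_J)$ is a zonotope in $L^2(\mu)$. By (1.2) and dominated convergence, $\sum_{j>J}|\bar\psi_j|\to0$ in $L^2(\mu)$, so that

$$d_n(K)_{L^2(\mu)}=\lim_{J\to\infty}d_n(K_J)_{L^2(\mu)}.\tag{2.1}$$

The first lemma rests on the Gaussian argument behind the little Grothendieck inequality; see [17].

**Lemma 2.1** *Suppose that $d_n(Z)\le A(n+1)^{-s}$ for all $n\ge0$.*

(i) *If $s>1/2$, then for every $n\ge0$ there is a space $Y$ with $\dim Y\le n$ and $\sum_j\operatorname{dist}(\xi_j,Y)\le C_sA(n+1)^{1/2-s}$.*

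(ii) *If $0<s<1/2$ and the $\xi_j$ lie in a space of dimension $n\ge1$, then $\sum_j\|\xi_j\|\le C_sAn^{1/2-s}$.*

**Proof:** Suppose that vectors $\xi_j'$ in a space of dimension $m$ generate a zonotope of radius at most $\tau$. If $G$ is a standard Gaussian vector of that space, then $\sum_j|\langle\xi_j',G\rangle|\le\tau\|G\|$. Taking expectations gives

$$\sum_j\|\xi_j'\|\le\tau\sqrt{\pi m/2}.\tag{2.2}$$

Within the span of the $\xi_j$, choose optimal spaces for the widths of order $2^l-1$. Let $Y_i$ be the sum of those with $0\le l\le i$. Then $Y_0=\{0\}$, $\dim Y_i\le2^{i+1}-2$, and every point of $Z$ is within $A2^{-is}$ of $Y_i$.

The projection of $Z$ onto $Y_{i+1}\ominus Y_i$ has radius at most $A2^{-is}$ and dimension at most $2^{i+1}$. By (2.2), the norms of the projections of the $\xi_j$ onto this space sum to at most $\sqrt\pi A2^{i(1/2-s)}$.

For (i), take $Y=Y_i$ with the largest $i$ such that $2^{i+1}-2\le n$, and sum these bounds over the levels from $i$ on. For (ii), take $2^i\le n<2^{i+1}$ and sum over the levels below $i$. By (2.2), the remaining components in $Y_i^\perp$ contribute at most $A2^{-is}\sqrt{\pi n/2}$. □

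**Lemma 2.2** *If $0<s<1/2$ and $\delta_n\le A(n+1)^{-s}$ for all $n\ge0$, then $\Gamma_n\le C_sAn^{1-s}$. Moreover, the left side of (1.4) tends to zero.*

**Proof:** Fix $J$ and points $p^1,\dots,p^n$ in the essential range of $(\bar\psi_j)_{j\le J}$. Let $Z\subset\mathbb R^n$ be generated by the vectors $\xi_j:=n^{-1/2}(p^i_j)_{i\le n}$.

Given $\tau>0$, let $\mu_i$ be the normalized Lebesgue measure on the set where $\sum_{j\le J}|\bar\psi_j-p_j^i|<\tau$, and put $\mu:=\frac1n\sum_i\mu_i$. The map $\phi\mapsto n^{-1/2}(\int\phi\,d\mu_i)_{i\le n}$ is a contraction from $L^2(\mu)$ to $\mathbb R^n$. For $y\in U_J$, it sends $\bar\psi(y)$ to within $\tau$ of $\sum_jy_j\xi_j$. Letting $\tau\to0$ gives $d_m(Z)\le\delta_m$ for all $m$. By Lemma 2.1(ii),

$$\sum_{j\le J}\max_i|p_j^i|\le\sqrt n\sum_j\|\xi_j\|\le C_sAn^{1-s}.$$

The bound on $\Gamma_n$ follows by monotone convergence.

Suppose that the left side of (1.4) exceeds some $c>0$ for all $J$. Then there are disjoint finite index sets $I_1,I_2,\dots$ and sets $D_i$ of positive measure with $\sum_{j\in I_i}|\bar\psi_j|>c$ on $D_i$. Taking $x_i\in D_i$ gives $\Gamma_n\ge cn$ for all $n$, a contradiction. □

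For the lower bound we need a converse of Carl's inequality for zonotopes. It combines a volume estimate in the spirit of Ball [4] with the comparison of greedy determinants and entropy used in [14].

**Lemma 2.3** *Every zonotope satisfies $d_n(Z)\le5e_n(Z)$ for $n\ge1$.*

**Proof:** We may assume $d_n(Z)>0$. Choose $v_1,\dots,v_n\in Z$ successively, each as far as possible from the span of its predecessors. All these distances are at least $d_n(Z)$. Identify the span of the $v_i$ with $\mathbb R^n$, and let $P$ be the orthogonal projector onto it.

We can write $(v_1,\dots,v_n)=\Xi X$, where $\Xi$ has columns $P\xi_j$ and $X$ has entries in $[-1,1]$. The Cauchy–Binet formula and Hadamard's inequality give

$$d_n(Z)^n\le|\det(\Xi X)|\le n^{n/2}\sum_{\#I=n}|\det\Xi_I|=n^{n/2}2^{-n}\operatorname{vol}(PZ).$$

The equality is the classical formula for the volume of a zonotope [18]. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so $\operatorname{vol}(PZ)\le2^ne_n(Z)^n(2\pi e/n)^{n/2}$. Since $\sqrt{2\pi e}<5$, the lemma follows. □

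## 3 A compression procedure

In this section $j$ runs over a fixed finite set $\mathcal J$, and $z\in U$ is supported in $\mathcal J$. No constant depends on $\mathcal J$. Given a space $E$ of vector fields, we want a small space that nearly contains all products $\bar\psi(z)g$ with $g\in E$.

**Definition 3.1** *An $(n,\tau)$-splitting with respect to $\mu$ is a decomposition $\bar\psi_j=\phi_j+\rho_j+\zeta_j$ in $L^2(\mu)$ such that*

$$\dim\operatorname{span}\{\phi_j\}\le n,\qquad\sum_j\|\rho_j\|_{L^2(\mu)}\le\tau\sqrt n,\qquad\sum_j|\zeta_j|\le\tau\quad\mu\text{-a.e.}$$

Let $E$ be a subspace of $L^2(D,\bar a\,dx;\mathbb R^q)$, for any $q$, with orthonormal basis $g_1,\dots,g_m$. Its *energy measure* is the probability measure

$$d\mu_E:=\frac1m\sum_{i=1}^m|g_i|^2\,\bar a\,dx.$$

**Lemma 3.2** *From an $(n,\tau)$-splitting with respect to $\mu_E$, one can construct a space $F$ with $\dim F\le2mn$ such that*

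$$\operatorname{dist}(\bar\psi(z)g,F)\le2\tau\|g\|\quad\text{for all }z\text{ and all }g\in E.$$

**Proof:** Put $c_j:=\|\rho_j\|_{L^2(\mu_E)}$ and $c:=\sum_jc_j$. Let $G$ be the operator whose columns are the fields $c_j^{-1/2}\rho_jg_i$ with $c_j\ne0$. Since $\sum_i\|\rho_jg_i\|^2=mc_j^2$, the squared Hilbert–Schmidt norm of $G$ is $mc$.

Let $F$ be spanned by the products $\phi_jg_i$ and by the $mn$ leading left singular vectors of $G$, or all of them if there are fewer. The remaining singular values are at most $\sqrt{c/n}$.

Take $g=\sum_ia_ig_i$. Then $\sum_jz_j\phi_jg\in F$ and $\|\sum_jz_j\zeta_jg\|\le\tau\|g\|$. The field $\sum_jz_j\rho_jg$ is the image under $G$ of the vector $(c_j^{1/2}z_ja_i)_{i,j}$, whose norm is at most $\sqrt c\,\|g\|$. Its distance to $F$ is therefore at most $cn^{-1/2}\|g\|\le\tau\|g\|$. □

Every $\mu$ in (1.3) is the energy measure of a single scalar function, and multiplication by that function embeds $L^2(\mu)$ isometrically. Hence Lemma 3.2 and (2.1) show that

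$$\text{if }(n,\tau)\text{-splittings exist for all }\mu\text{ and }\mathcal J,\text{ then }\delta_{2n}\le2\tau.\tag{3.1}$$

We now prove a constructive converse. We generate two sequences of candidate splittings, indexed by $i=0,1,\dots$. The first handles rates above $1/2$, and the second handles rates below $1/2$.

**Projection.** This is a reweighted principal component iteration of the kind used in robust statistics [13]. Start from $W_0:=\{0\}$. Given $W_i\subset L^2(\mu)$, the $i$-th candidate takes for $\phi_j$ the orthogonal projection of $\bar\psi_j$ onto $W_i$, with $\rho_j:=\bar\psi_j-\phi_j$ and $\zeta_j:=0$. To obtain $W_{i+1}$, add to $W_i$ the $2^i$ leading eigenvectors of

$$\sum_{\rho_j\ne0}\frac{\rho_j\otimes\rho_j}{\|\rho_j\|_{L^2(\mu)}},$$

or its whole range if the rank is smaller. Thus $\dim W_i<2^i$.

**Truncation.** Let $\mathcal X$ be the essential range of $(\bar\psi_j)_{j\in\mathcal J}$, which is compact. Start from $\lambda^0:=0\in\mathbb R^{\mathcal J}$. For $n\ge1$, let $p^n\in\mathcal X$ attain

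$$\beta_n:=\max_{p\in\mathcal X}\sum_j(|p_j|-\lambda_j^{n-1})_+,$$

and set $\lambda_j^n:=\max\{\lambda_j^{n-1},|p_j^n|\}$. The $i$-th candidate has $\phi_j:=0$. Its function $\rho_j=\rho_j^i$ is $\bar\psi_j$ truncated at the levels $\pm\lambda_j^{2^i-1}$, and $\zeta_j:=\bar\psi_j-\rho_j$. The passage from a bound on maxima, such as $\Gamma_n$, to an approximate envelope is the idea of Pisier's factorization theorem [16].

**Lemma 3.3** *The following hold for every $\mu$.*

(i) *If $s>1/2$ and $\delta_n\le A(n+1)^{-s}$ for $n\ge0$, the $i$-th projection candidate is a $(2^i,C_sA2^{-is})$-splitting.*

(ii) *If $0<s<1/2$ and $\Gamma_n\le An^{1-s}$ for $n\ge1$, the same is true of the $i$-th truncation candidate.*

**Proof:** (i) Norms and distances are those of $L^2(\mu)$. Put $\sigma:=s-1/2$ and $a_i:=\sum_j\operatorname{dist}(\bar\psi_j,W_i)$. By Lemma 2.1(i), $a_0\le CA$, and there is a space $Y$ with $\dim Y\le2^i$ and $\sum_j\operatorname{dist}(\bar\psi_j,Y)\le CA2^{-i\sigma}$.

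Let $Y'$ be the projection of $Y$ onto $W_i^\perp$. The residuals $\rho_j$ at stage $i$ satisfy

$$\operatorname{dist}(\rho_j,Y')\le\min\{\|\rho_j\|,\operatorname{dist}(\bar\psi_j,Y)\}.$$

The added eigenvectors span a space that minimizes $\sum_{\rho_j\neq0}\operatorname{dist}(\rho_j,\cdot)^2/\|\rho_j\|$ among spaces of dimension at most $2^i$. By the Cauchy–Schwarz inequality and comparison with $Y'$,

$$a_{i+1}^2\le a_i\sum_{\rho_j\ne0}\frac{\operatorname{dist}(\rho_j,Y')^2}{\|\rho_j\|}\le CA2^{-i\sigma}a_i.$$

Induction gives $a_i\le4^\sigma CA2^{-i\sigma}$, which is the claim.

(ii) The $\beta_n$ are nonincreasing, and $\beta_1+\dots+\beta_n=\sum_j\lambda_j^n\le\Gamma_n$. Hence $\beta_n\le An^{-s}$, and at stage $i$ we have $\sum_j|\zeta_j|\le\beta_{2^i}\le A2^{-is}$ a.e.

The increments $\Delta_j:=\rho_j^{l+1}-\rho_j^l$ satisfy

$$\sum_j\|\Delta_j\|_{L^\infty}\le\sum_{n=2^l}^{2^{l+1}-1}\beta_n\le2^l\beta_{2^l},\qquad\sum_j|\Delta_j|\le\beta_{2^l}\ \text{ a.e.}$$

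It follows that

$$\sum_j\|\Delta_j\|_{L^2(\mu)}\le\sum_j\|\Delta_j\|_{L^\infty}^{1/2}\|\Delta_j\|_{L^1(\mu)}^{1/2}\le2^{l/2}\beta_{2^l}\le A2^{l(1/2-s)}.$$

Since $\rho_j^0=0$, summing over $l<i$ gives $\sum_j\|\rho_j^i\|_{L^2(\mu)}\le C_sA2^{i(1/2-s)}$. □

**Proof of Theorem 1.3:** One implication is Lemma 2.2. The other follows from Lemma 3.3(ii) and (3.1). □

The conditions of Definition 3.1 can be checked directly. We can therefore run both constructions without knowing which one will succeed.

**ENRICH**$(E,\tau)$

- Form the measure $\mu_E$.
- For $i=0,1,\dots$, compute both candidates. Stop as soon as one of them is a $(2^i,\tau/2)$-splitting.
- Return the space $F$ that Lemma 3.2 constructs from this splitting.

The loop always stops, because the projection residuals vanish one step after $2^i\ge\#\mathcal J$. If $E=\{0\}$ or $\mathcal J$ is empty, the procedure returns $\{0\}$.

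**Corollary 3.4** *The space $F=\mathrm{ENRICH}(E,\tau)$ satisfies*

$$\operatorname{dist}(\bar\psi(z)g,F)\le\tau\|g\|\quad\text{for all }z\text{ and all }g\in E.\tag{3.2}$$

*If $0<s<s^*$ and $0<\tau\le1$, then*

$$\dim F\le C\tau^{-1/s}\dim E,\tag{3.3}$$

*where $C$ depends only on $s$ and $(\delta_n)$.*

**Proof:** The first statement is Lemma 3.2. For the second we may assume $s\ne1/2$, by increasing $s$ slightly. Lemma 3.3, together with Lemma 2.2 when $s<1/2$, shows that the loop stops with $2^i\le C\tau^{-1/s}$. □

We shall iterate (3.3), so it matters that it contains no logarithm of $\dim E$ or of $\#\mathcal J$.

## 4 Recursive estimates

Let $L:=L^2(D,\bar a\,dx;\mathbb R^d)$, so that $\nabla:V\to L$ is an isometry. For $g\in L$, define $Sg\in V$ by the nominal problem

$$\int_D\bar a\,\nabla Sg\cdot\nabla v=-\int_D\bar a\,g\cdot\nabla v,\qquad v\in V.$$

Then $\|S\|\le1$. The operator $B(y)v:=S(\bar\psi(y)\nabla v)$ has norm at most $\gamma$, and

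$$u(y)=(I-B(y))^{-1}u_0=\sum_{n\ge0}B(y)^nu_0.\tag{4.1}$$

Fix integers $1\le H\le J$ and $k\ge0$. For $y\in U$, let $z$ be obtained from $y$ by setting to zero the coordinates outside $\mathcal J:=\{H+1,\dots,J\}$. We expand in the first $H$ variables only, over the monotone set

$$\Lambda:=\{\nu\in\mathbb N_0^H:|\nu|\le k\},\qquad\#\Lambda\le(k+1)^H.$$

The spaces $V^\Lambda$ and $L^\Lambda$ carry the Hilbert product norms. The operators $S$ and $\nabla$, and multiplication by a function, act on them componentwise. With $\mathbf e_j$ the $j$-th unit multi-index, define

$$(\mathbf B(z)\mathbf v)_\nu:=S\Big(\sum_{j\le H,\ \nu_j\ne0}\bar\psi_j\nabla v_{\nu-\mathbf e_j}+\bar\psi(z)\nabla v_\nu\Big),\qquad Q_y\mathbf v:=\sum_{\nu\in\Lambda}y^\nu v_\nu.$$

Note that $\|Q_y\|\le\sqrt{\#\Lambda}$. Let $\mathbf u_0\in V^\Lambda$ have the component $u_0$ at $\nu=0$ and zero elsewhere.

**Lemma 4.1** *One has $\|\mathbf B(z)\|\le\gamma$. If (1.4) holds, then $\mathbf t(z):=(I-\mathbf B(z))^{-1}\mathbf u_0$ satisfies*

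$$\|u(y)-Q_y\mathbf t(z)\|\le\big(b^2\eta_J+2b\sqrt{\#\Lambda}\,\gamma^{k+1}\big)\|u_0\|,\qquad y\in U.\tag{4.2}$$

**Proof:** The norm bound is a variant of the energy estimate in [8, §3]. By (1.2) and the Cauchy–Schwarz inequality, the squared length of the field inside $S$ is at most

$$\gamma\Big(\sum_{j\le H,\ \nu_j\ne0}|\bar\psi_j|\,|\nabla v_{\nu-\mathbf e_j}|^2+|\bar\psi(z)|\,|\nabla v_\nu|^2\Big).$$

The sum over $\nu$ is at most $\gamma^2\sum_\nu|\nabla v_\nu|^2$. Integrating against $\bar a$ gives $\|\mathbf B(z)\|\le\gamma$.

Let $y^J\in U_J$ be the truncation of $y$. Since $\|B(y)-B(y^J)\|\le\eta_J$, the resolvent identity gives $\|u(y)-u(y^J)\|\le b^2\eta_J\|u_0\|$.

If $\mathbf v$ is supported in $\{|\nu|<k\}$, then $Q_y\mathbf B(z)\mathbf v=B(y^J)Q_y\mathbf v$. Hence $Q_y\mathbf B(z)^n\mathbf u_0=B(y^J)^nu_0$ for $n\le k$. The terms with $n>k$ in the two Neumann series contribute at most $(1+\sqrt{\#\Lambda})\,b\gamma^{k+1}\|u_0\|$. □

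We shall use the operator

$$T:=(I-\mathbf B(0))^{-1}S:L^\Lambda\to V^\Lambda,\qquad\|T\|\le b.$$

The components of $\mathbf v=T\mathbf g$ are found in order of increasing $|\nu|$ from

$$v_\nu=S\Big(g_\nu+\sum_{j\le H,\ \nu_j\ne0}\bar\psi_j\nabla v_{\nu-\mathbf e_j}\Big).\tag{4.3}$$

One application of $T$ thus costs $\#\Lambda$ nominal problems. So does $\mathbf t(0)$, whose components are the ordinary Taylor coefficients of $u$ indexed by $\Lambda$.

## 5 The algorithm

The algorithm builds a tree of spaces. Its nodes are words $w=(i_1,\dots,i_l)$ whose letters are integers not smaller than a number $i_*\ge1$. We write $l(w):=l$ and $|w|:=i_1+\dots+i_l$, and we include the empty word $\emptyset$. Define

$$\Sigma(c,M):=\sum_{|w|<M}c^{l(w)}.$$

For $\theta>0$, inserting the factor $2^{\theta(M-|w|)}\ge1$ gives $\Sigma(c,M)\le2^{\theta M}\sum_{l\ge0}\big(c\sum_{i\ge i_*}2^{-\theta i}\big)^l$. Therefore

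$$c\,2^{-\theta i_*}\le\tfrac12(1-2^{-\theta})\quad\Longrightarrow\quad\Sigma(c,M)\le2\cdot2^{\theta M}\ \text{ for all }M.\tag{5.1}$$

Given $\varepsilon$, the parameters are chosen in the following order.

- $H$ is the smallest integer with $H\ge\sqrt{\log(1/\varepsilon)}$ and $\eta_H\le\frac12(8b)^{-2}$.
- $i_*$ is the largest integer with $\eta_H\le2^{-i_*}$.
- $J\ge H$ is the smallest integer with $b^2\eta_J\le\varepsilon/3$.
- $k\ge0$ is the smallest integer with $2b\sqrt{\#\Lambda}\,\gamma^{k+1}\le\varepsilon/3$.
- $M\ge1$ is the smallest integer with $b^2\sqrt{\#\Lambda}\,2^{-M}\Sigma(b,M)\le\varepsilon/3$.

The last choice is possible because $b2^{-i_*/2}\le1/8$, so that (5.1) applies with $c=b$ and $\theta=1/2$. The procedure ENRICH is used in $L^\Lambda$, with $\mathcal J=\{H+1,\dots,J\}$.

**ALGORITHM**

Compute $\mathbf t(0)$ and set $E_\emptyset:=\operatorname{span}\{\mathbf t(0)\}$. For each word $w$ with $|w|<M$, in order of increasing length, set $F_{w,i_*}:=\{0\}$ and do the following for $i_*\le i<M-|w|$:

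- Define $F_{w,i+1}:=F_{w,i}+\mathrm{ENRICH}(\nabla E_w,2^{-i-1})$.
- Define $E_{(w,i)}:=T(F_{w,i+1}\ominus F_{w,i})$, by applying (4.3) to a basis.

A word with $E_w=\{0\}$ is skipped together with its descendants. The output $V_\varepsilon$ is the span of the solutions of all nominal problems solved.

**Proof of Theorem 1.1:** The existence of $(\eta_J)$ follows from Lemma 2.2.

We first prove (1.5). Fix $y\in U$, and hence $z$. Let $P_{w,i}$ be the orthogonal projector onto $F_{w,i}$. For all the spaces constructed,

$$\|(I-P_{w,i})\bar\psi(z)\nabla\mathbf v\|\le2^{-i}\|\mathbf v\|,\qquad\mathbf v\in E_w.\tag{5.2}$$

For $i>i_*$ this is (3.2). For $i=i_*$ it holds because $|\bar\psi(z)|\le\eta_H\le2^{-i_*}$.

Define $\mathbf v_w\in E_w$ by

$$\mathbf v_\emptyset:=\mathbf t(0),\qquad\mathbf v_{(w,i)}:=T(P_{w,i+1}-P_{w,i})\bar\psi(z)\nabla\mathbf v_w.$$

The spaces $F_{w,i}$ are nested, so (5.2) gives $\|\mathbf v_{(w,i)}\|\le b2^{-i}\|\mathbf v_w\|$. Consequently

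$$\|\mathbf v_w\|\le b^{l(w)+1}2^{-|w|}\|u_0\|.$$

The part of $\bar\psi(z)\nabla\mathbf v_w$ that is not passed to a child of $w$ is

$$\mathbf r_w:=(I-P_{w,i(w)})\bar\psi(z)\nabla\mathbf v_w,\qquad i(w):=\max\{i_*,M-|w|\}.$$

By (5.2), $\|\mathbf r_w\|\le b^{l(w)+1}2^{-M}\|u_0\|$.

Let $\mathbf v:=\sum_{|w|<M}\mathbf v_w$. The sums over the children of each word telescope, and the definition of $T$ gives

$$(I-\mathbf B(0))\mathbf v=\mathbf u_0+S\Big(\bar\psi(z)\nabla\mathbf v-\sum_w\mathbf r_w\Big).$$

This means that $(I-\mathbf B(z))(\mathbf t(z)-\mathbf v)=S\sum_w\mathbf r_w$. By Lemma 4.1 and the choice of $M$,

$$\|Q_y(\mathbf t(z)-\mathbf v)\|\le b^2\sqrt{\#\Lambda}\,2^{-M}\Sigma(b,M)\|u_0\|\le\frac\varepsilon3\|u_0\|.$$

Since $Q_y\mathbf v\in V_\varepsilon$, this and (4.2) prove (1.5).

We now count the solves. Fix $s<t<s^*$. Put $m_\emptyset:=1$ and $m_{(w,i)}:=\dim(F_{w,i+1}\ominus F_{w,i})$, so that $\dim E_w\le m_w$. By (3.3), $m_{(w,i)}\le C_12^{i/t}m_w$, where $C_1$ depends only on $t$ and $(\delta_n)$. Hence

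$$N(\varepsilon)=\#\Lambda\sum_{|w|<M}m_w\le\#\Lambda\;2^{M/t}\,\Sigma(C_1,M).\tag{5.3}$$

As $\varepsilon\to0$, we have $H\sim\sqrt{\log(1/\varepsilon)}$ and $i_*\to\infty$. Since $\#\Lambda\le(k+1)^H$, the condition defining $k$ is met by a fixed multiple of $\log(1/\varepsilon)$. Thus

$$\log\#\Lambda=O\big(\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)\big),\qquad\#\Lambda=\varepsilon^{-o(1)}.$$

Fix $0<\theta<1$. For small $\varepsilon$, (5.1) applies with both $c=b$ and $c=C_1$. The minimality of $M$ then gives $2^{(1-\theta)M}\le C\sqrt{\#\Lambda}/\varepsilon$. Inserting this in (5.3), we obtain

$$N(\varepsilon)\le C\,\#\Lambda\,\Big(\frac{\sqrt{\#\Lambda}}\varepsilon\Big)^{\frac{1/t+\theta}{1-\theta}}.$$

Choose $\theta$ so small that the last exponent is less than $1/s$. This proves (1.6) for $\varepsilon$ below some $\varepsilon_0>0$. For $\varepsilon\ge\varepsilon_0$, the numbers $H$, $k$ and $M$ are bounded, and so is the right side of (5.3). □

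**Remark 5.1** For a given $y$, one may use the Galerkin solution in $V_\varepsilon$. By Céa's lemma, its error is at most $\sqrt{(1+\gamma)/(1-\gamma)}$ times the bound in (1.5).

**Remark 5.2** The leading variables are treated separately because each level of the tree loses a constant factor in accuracy and in dimension. Their removal makes $i_*$ large. The depth of the tree, which is at most $M/i_*$, is then $o(\log(1/\varepsilon))$, and these losses do not affect the exponent.

## 6 Space discretization

So far we have assumed that nominal problems, integrals and maxima over the essential range are computed exactly. After discretization these are finite computations.

Let $D$ be polyhedral, and let $V_h\subset V$ be the space of continuous piecewise linear functions on a simplicial mesh with $N_h$ elements. Let $u_h(y)$ be the Galerkin solution. The input consists of the load vector, the element averages of $\bar a$ and the $\psi_j$, and the bounds $\gamma$ and $\eta_J$. We work in exact arithmetic and, as is customary, count a symmetric eigenvalue decomposition of order $m$ as $O(m^3)$ operations.

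**Theorem 6.1** *Under the assumptions of Theorem 1.1, the algorithm applied in $V_h$ satisfies (1.5) with $u_h$ in place of $u$. It satisfies (1.6) with a constant independent of the mesh. Its operation count is bounded by a polynomial in $N_h$, $J$, $N(\varepsilon)$ and $\log(1/\varepsilon)$ that depends only on $d$ and $\gamma$.*

**Proof:** Replacing $\bar a$ and the $\psi_j$ by their element averages does not change $u_h$ or the norm on $V_h$. It replaces $\bar\psi_j$ by $\Pi\bar\psi_j$, where $\Pi$ averages over each element with the weight $\bar a$. The bounds (1.2) and (1.4) are preserved.

Given $\mu$, let $\mu'$ give the same mass to each element, with density proportional to $\bar a$ inside it. Then $\Pi$ is a contraction from $L^2(\mu')$ to $L^2(\mu)$, so the numbers $\delta_n$ do not increase. The arguments of §4 and §5 hold for any closed subspace of $V$. This proves the first two statements.

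All fields and measures are now piecewise constant, and $\mathcal X$ has at most $N_h$ points. Write $N=N(\varepsilon)$. At most $N$ words have $E_w\ne\{0\}$, and each gives rise to at most $M$ calls of ENRICH. By (5.1) with $\theta=1/2$, we have $M\le C\log(N/\varepsilon)$.

Each call takes $O(\log(J+1))$ projection steps, $O(J)$ truncation steps and one singular value decomposition. All matrices involved have order at most $CJN_hN$. The orthogonalizations and the nominal solves also have polynomial cost, and $\Sigma(b,M)$ is computed by recursion on $M$. □

Suppose for example that $(\|\psi_j\|_{L^\infty})$ is nonincreasing and belongs to $\ell^p$ with $p<1$. Then we may take $\eta_J=CJ^{1-1/p}$, so $J=O(\varepsilon^{-p/(1-p)})$. The total work is polynomial in $N_h$ and $1/\varepsilon$. As in [8], the finite element error $\sup_y\|u(y)-u_h(y)\|$ must be added to obtain the error with respect to $u$.

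## 7 Lower bounds

We pass from the solution manifold to its linearization, and then from the linearization to the coefficients. For $v\in V$, consider the zonotope

$$Z_J(v):=\{B(y)v:y\in U_J\}.$$

**Lemma 7.1** *Suppose that $e_n(\mathcal M_f)\le An^{-t}\|u_0\|$ for $n\ge1$, and let $0<t'<t$. Then*

$$d_n(Z_J(u_0))\le Cn^{-t'}\|u_0\|,\qquad n,J\ge1,$$

*where $C$ depends only on $A$, $t$, $t'$ and $\gamma$.*

**Proof:** Let $k\ge1$. M. Riesz's interpolation formula, applied to $p(\sin\vartheta)$, provides nodes $x_i\in[-1,1]$ and weights $c_i$ with $\sum_i|c_i|=k$ such that

$$p'(0)=\sum_{i=1}^{2k}c_ip(x_i)$$

for all polynomials $p$ of degree at most $k$. We apply it to $p(x)=\sum_{l\le k}x^lB(y)^lu_0$. By (4.1),

$$\Big\|B(y)u_0-\sum_{i=1}^{2k}c_iu(x_iy)\Big\|\le kb\gamma^{k+1}\|u_0\|.$$

Replacing each $u(x_iy)$ by a center from a covering of $\mathcal M_f$ by $2^n$ balls gives

$$e_{2kn}(Z_J(u_0))\le k\,e_n(\mathcal M_f)+kb\gamma^{k+1}\|u_0\|.$$

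Take the smallest $k\ge1$ with $\gamma^k\le n^{-t}$, so that $k=O(\log(n+1))$. The entropy numbers of $Z_J(u_0)$ are nonincreasing and bounded by $\|u_0\|$. It follows that $e_n(Z_J(u_0))\le Cn^{-t'}\|u_0\|$ for all $n\ge1$. Lemma 2.3 completes the proof. □

**Lemma 7.2** *If $d_n(Z_J(v))\le\tau\|v\|$ for all $J$ and all $v\in V$, then $\delta_n\le\tau$.*

**Proof:** Let $X:=L^2(D,\bar a\,dx)$. Fix $\phi\in C_c^\infty(D)$ and a finite dimensional space $\Theta\subset C_c^\infty(D)$ containing $\phi$, equipped with the norm of $X$. Define $R_\kappa:\Theta\to V$ by

$$R_\kappa\theta:=\sqrt2\,\kappa^{-1}\theta\,\sin(\kappa x_1).$$

For $w\in L^\infty(D)$ and $\theta,\theta'\in\Theta$, the Riemann–Lebesgue lemma gives

$$\int_Dw\,\nabla R_\kappa\theta\cdot\nabla R_\kappa\theta'\longrightarrow\int_Dw\,\theta\theta'\qquad(\kappa\to\infty).$$

With $w=\bar a$, this shows that $\|R_\kappa\|\to1$. With $w=\psi_j$, it shows that

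$$R_\kappa^*B(y)R_\kappa\phi\longrightarrow-P_\Theta(\bar\psi(y)\phi)$$

uniformly in $y\in U_J$, where $P_\Theta$ is the orthogonal projector in $X$. Applying the hypothesis to $v=R_\kappa\phi$ and passing to the limit, we get $d_n(P_\Theta(\phi K_J))_X\le\tau\|\phi\|_X$.

The set $\phi K_J$ is compact. Letting $\Theta$ increase to a dense subspace therefore gives $d_n(\phi K_J)_X\le\tau\|\phi\|_X$. Since $K_J$ is bounded in $L^\infty$, this extends by density to every $\phi\in X$.

Finally, write $d\mu=\phi^2\bar a\,dx$. Multiplication by $\phi$ embeds $L^2(\mu)$ isometrically in $X$, so $d_n(K_J)_{L^2(\mu)}\le\tau$. We conclude by (2.1). □

**Proof of Theorem 1.2:** The first statement is trivial if $s^*=0$. Otherwise it follows from Theorem 1.1 and Carl's inequality.

For the second statement we may assume $s^*<\infty$. For rational $t>s^*$ and integer $A\ge1$, let

$$\mathcal C_{t,A}:=\{f\in V^*:e_n(\mathcal M_f)\le An^{-t}\text{ for all }n\ge1\}.$$

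This set is closed, because $f\mapsto u(y)$ is linear and bounded uniformly in $y$. Linearity also gives

$$e_{2n}(\mathcal M_{f-f'})\le e_n(\mathcal M_f)+e_n(\mathcal M_{f'}).$$

Suppose that $\mathcal C_{t,A}$ contains a ball. By the last inequality and homogeneity, $e_n(\mathcal M_f)\le Cn^{-t}\|u_0\|$ for all $f$ and $n\ge1$. Every $v\in V$ equals $u_0$ for some $f$. Lemmas 7.1 and 7.2 then give $\delta_n=O(n^{-t'})$ for every $t'<t$, which contradicts $t>s^*$.

The union of the sets $\mathcal C_{t,A}$ is therefore meagre. Outside this union the entropy exponent is at most $s^*$, and by Carl's inequality so is the width exponent. □

## 8 Examples

For lower bounds we use a simple fact. A box of dimension $2n$ with half-sides at least $\tau$ has $n$-width at least $\tau\sqrt n$. This follows by averaging the squared distance to a subspace over the vertices.

**Summable norms.** Let $(\|\psi_j\|_{L^\infty})\in\ell^p$ with $p\le1$. Take $\phi_j=\bar\psi_j$ for the $n$ functions of largest norm, $\rho_j=\bar\psi_j$ for the others, and all other parts zero. The sup norms of the others sum to at most $Cn^{1-1/p}$, so this is an $(n,Cn^{1/2-1/p})$-splitting for every $\mu$. By (3.1),

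$$s^*\ge\frac1p-\frac12.$$

Polynomials on monotone index sets, as used in [8], cannot improve on the exponent $1/p-1$ under this hypothesis alone. Indeed, a monotone set of $n$ indices involves fewer than $n$ variables. If $\psi_j=c_j\bar a$ with positive nonincreasing $c_j$, then $u(y)=u_0/(1+\sum_jc_jy_j)$. For $f\neq0$, the omitted variables cause an error of order at least $\sum_{j\ge n}c_j$.

**Bounded orthonormal systems.** Let $D=(0,1)^d$, $\bar a=1$ and $\psi_j=cj^{-\beta}\varphi_j$, where $\beta>1$, $c>0$ is small, and $(\varphi_j)$ is orthonormal and uniformly bounded. Taking for $\mu$ the Lebesgue measure gives $\delta_n\ge c'n^{1/2-\beta}$. Hence $s^*=\beta-1/2$.

Suppose that the $\varphi_j$ are the Rademacher functions of $x_1$. Their span in $L^\infty$ is isometric to $\ell^1$, so $K$ contains $2^{c'n}$ points at mutual $L^\infty$ distance at least $c'n^{1-\beta}$. The $L^\infty$ widths of $K$ thus have exponent $\beta-1$, and the bound obtained from them falls short by $1/2$.

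With the amplitudes $c/(j\log^2(j+1))$, the same arguments give $s^*=1/2$, while the $L^\infty$ widths have no algebraic decay at all. In this case the bound (1.6) on the number of solves still holds, but the number $J$ of retained parameters is not polynomial in $1/\varepsilon$.

**Weighted ellipticity and disjoint supports.** Assume that $\sum_j\omega_j|\bar\psi_j|$ is bounded, with positive weights such that $(\omega_j^{-1})\in\ell^q$. Keeping the $n$ indices with the smallest $\omega_j$ leaves a remainder that is $O(n^{-1/q})$ in $L^\infty$. Hence $s^*\ge1/q$.

Suppose that the supports are disjoint and $\|\psi_j\|_{L^\infty}\asymp j^{-\beta}$ with $\beta>0$. The same truncation gives $\delta_n\le Cn^{-\beta}$. For the reverse inequality, let $\mu$ give mass $1/(2n)$ to each of the sets $\{|\bar\psi_j|\ge\frac12\|\bar\psi_j\|_{L^\infty}\}$, $j\le2n$. Then $K$ contains a box of dimension $2n$ with half-sides at least $cn^{-\beta-1/2}$, so $s^*=\beta$.

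The test problem of [8] consists of 64 terms of such a family with $\beta=3$. For the infinite family, the uniform rates provided by [8] and [3] are those below $2$ and $5/2$ respectively. Theorem 1.1 provides every rate below $3$.

**Haar expansions.** In this last example the algorithm has the optimal exponent for every $f\ne0$. Let $D=(0,1)^d$ and $\bar a=1$. Let the $\psi_j$ be all the Haar wavelets, scaled to have amplitude $c2^{-\alpha l}$ at level $l$, with $\alpha>0$ and $c>0$ small. Discarding the fine levels shows that $s^*\ge\alpha/d$.

For a dyadic cube $Q$, let $h_Q$ be the Haar function with values $\pm1$ that changes sign in the direction $x_1$ only. Let $w_Q$ be the first Dirichlet eigenfunction of $Q$, extended by zero and normalized in $V$. Then

$$\Big|\int h_Q\,\partial_1w_Q\Big|=c_d|Q|^{1/2}>0,\qquad\int h_Q\,\partial_iw_Q=0\quad(i\ne1).$$

If $f\ne0$, then $\partial_1u_0\ne0$. The dyadic averages of $\nabla u_0$ converge to it in $L^2$. Hence, for all large $l$, a fixed proportion of the cubes of level $l$ satisfy

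$$\Big|\int h_Q\,\nabla u_0\cdot\nabla w_Q\Big|\ge c'|Q|^{1/2}.$$

The corresponding $w_Q$ have disjoint supports and are orthonormal. For large $J$, the projection of $Z_J(u_0)$ onto their span contains a box of dimension at least $c'2^{dl}$, with half-sides at least $c'2^{-\alpha l-dl/2}$. Therefore $\sup_Jd_n(Z_J(u_0))\ge c'n^{-\alpha/d}$.

By Lemma 7.1 and Theorem 1.2, the widths and the entropy numbers of $\mathcal M_f$ have exponent exactly $s^*=\alpha/d$ for every nonzero $f$.
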